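# A short proof of conditional validity for prediction intervals in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCullagh, Vovk, Nouretdinov, Devetyarov, and Gammerman showed that linear regression with a known noise density admits prediction intervals whose coverage is exact conditionally on the invariant events. We give a simpler proof. The model is replaced by a single probability measure that agrees with it on invariant events and has explicit Lebesgue densities; both properties come from Tonelli's theorem. Conditional validity, the irrelevance of the estimator, and the independence of errors in the on-line mode then take a few lines each.

## 1. Introduction

Suppose we have seen $N$ examples from a linear regression model and want an interval $[L,U]$ that contains the next label $y$ with probability $1-\epsilon$. Asking for this only on average over training sets is weak. Asking for it given the whole training set is in general too much when the parameters are unknown. The main result of McCullagh et al. ([11], Proposition 1) is that pivotal intervals achieve the intermediate guarantee $\mathbb P(y\in[L,U]\mid\mathcal K_N)=1-\epsilon$, where $\mathcal K_N$ is the σ-algebra of invariant events determined by the training set.

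Their construction, in the tradition of Fisher [7] and Lawless [9], works with normalized labels, and this has a cost. The invariant σ-algebra has to be identified with the one generated by the normalized labels. These labels lie on a sphere in the case of least squares, so computing the interval takes a Jacobian with respect to surface measure. An isomorphism of measure spaces is then needed to show that other estimators give the same interval.

We keep the labels unnormalized and change the measure instead. Section 2 constructs a known probability measure $Q$ that agrees with the model on invariant events. Under a known measure, quantiles give exact coverage conditionally on the whole training set. The errors of these quantile intervals are invariant events, so the guarantee passes to the model (Section 3), and so does the independence of errors (Section 4). Section 3 also proves Proposition 1 of [11] in its full generality and shows that the quantile intervals are exactly the symmetric intervals of [11]. Appendix A recovers the density used there for sampling.

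The predictive density that appears is the classical one based on the right Haar prior. For its relation to pivoting and exact coverage see [8], [4], and [12]; a direct treatment of parameter inference in the location-scale model is given in [2]. The closest argument is that of Eaton and Sudderth [5], which we know from the account in [3], Section 4. They also compare the model with a second one that agrees with it on invariant events. Their second model is built from the Haar predictive density, whose existence must be known beforehand, and the agreement is their theorem. For $Q$ the agreement reduces to the fact that a unit cube has volume one, and the existence of the predictive density is a by-product. We need no quotient measure, disintegration along orbits, or modular function.

The ingredients of $Q$ have precedents. Taraldsen and Lindqvist ([13], Section 6.3) use the fact that, under the right Haar prior, an equivariant statistic has the same law for every value of the noise. McCullagh and Han [10] restrict improper mixtures to sampling regions of finite mass. Functions that integrate to one along every orbit are standard in invariant integration ([1], Chapter VII) and in gauge theory [6]. What we add is their combination into the proof below.

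## 2. A proper mixture

Fix instances $\mathbf x_1,\mathbf x_2,\ldots\in\mathbb R^K$. For $(\beta,\sigma)\in\Theta:=\mathbb R^K\times(0,\infty)$, let $P_{\beta,\sigma}$ be the distribution on $\mathbb R^\infty$ of the labels
$$y_n=\beta'\mathbf x_n+\sigma\xi_n,\qquad n=1,2,\ldots,$$
where the $\xi_n$ are IID with a known density $p$. Nothing else is assumed about $p$. We write $Y=(Y_1,Y_2,\ldots)$ for the coordinate process and $\mathcal F_n$ for $\sigma(Y_1,\ldots,Y_n)$. Functions of the first $n$ labels are also regarded as functions on $\mathbb R^\infty$.

For $(a,b)\in\Theta$ put
$$g_{a,b}\,y:=(a'\mathbf x_1+by_1,\ a'\mathbf x_2+by_2,\ \ldots).$$
Let $\mathcal K$ be the σ-algebra of Borel sets invariant under all $g_{a,b}$, and let $\mathcal K_n:=\mathcal K\cap\mathcal F_n$. Since $P_{\beta,\sigma}(E)=P_{0,1}(g_{\beta,\sigma}^{-1}E)$, the probability of an invariant event does not depend on the parameter. The symbol $\mathbb P$ stands for an arbitrary $P_{\beta,\sigma}$.

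Fix $N>K$ such that $\mathbf x_1,\ldots,\mathbf x_N$ span $\mathbb R^K$. Fix also any *equivariant estimator*, that is, a Borel $\Theta$-valued function $(\tilde\beta,\tilde\sigma)$ of the first $N$ labels such that
$$\tilde\beta(g_{a,b}y)=a+b\tilde\beta(y),\qquad \tilde\sigma(g_{a,b}y)=b\tilde\sigma(y).\tag{1}$$
It may be undefined on a $\mathbb P$-null event in $\mathcal K_N$, which we discard. An example is the least squares estimate together with the length of the residual vector, where we discard the event that this length is zero.

Set
$$d\lambda:=\frac{d\beta\,d\sigma}{\sigma},\qquad W:=\bigl\{\tilde\beta\in[0,1]^K,\ \log\tilde\sigma\in[0,1]\bigr\}\in\mathcal F_N,$$
and define
$$Q(E):=\int_\Theta P_{\beta,\sigma}(E\cap W)\,d\lambda,\qquad
m_n(y):=\int_\Theta\prod_{i=1}^n\frac1\sigma\,p\!\left(\frac{y_i-\beta'\mathbf x_i}{\sigma}\right)d\lambda .$$
The prior $\lambda$ has infinite mass. Truncating the estimate rather than the prior makes the mixture proper, and leaves a factor $\mathbb I_W$ that cancels when we condition on the training set.

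**Lemma 1.** *The measure $Q$ coincides with $\mathbb P$ on $\mathcal K$; in particular, it is a probability measure. For $n\ge N$, the density of $(Y_1,\ldots,Y_n)$ under $Q$ is $\mathbb I_W\,m_n$.*

*Proof.* Fix $y$. By (1), $g_{\beta,\sigma}y\in W$ means that $\log\sigma$ lies in the unit interval $[0,1]-\log\tilde\sigma(y)$ and $\beta$ lies in the unit cube $[0,1]^K-\sigma\tilde\beta(y)$. Integrating over $\beta$ and then over $\log\sigma$ gives $\int\mathbb I_W(g_{\beta,\sigma}y)\,d\lambda=1$. By Tonelli's theorem, every event $E$ therefore satisfies
$$\int_\Theta\int \mathbb I_E(y)\,\mathbb I_W(g_{\beta,\sigma}y)\,P_{0,1}(dy)\,d\lambda=P_{0,1}(E).\tag{2}$$
If $E\in\mathcal K$, then $\mathbb I_E(y)=\mathbb I_E(g_{\beta,\sigma}y)$, and the left-hand side is $Q(E)$. The second statement is Tonelli's theorem applied to the definition of $Q$, since $W\in\mathcal F_n$. □

The substitution $(\beta,\sigma)\mapsto(a+b\beta,b\sigma)$ in the definition of $m_n$ gives
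$$m_n(g_{a,b}y)=b^{K-n}m_n(y).\tag{3}$$
For $n\ge N$, the event that $m_n$ is $0$ or $\infty$ is $Q$-null, because $\mathbb I_Wm_n$ is a probability density for $Q$. It is invariant by (3), and so it is $\mathbb P$-null by Lemma 1. We discard these events too and set
$$h_n(t\mid y):=\frac{m_{n+1}(y_1,\ldots,y_n,t)}{m_n(y_1,\ldots,y_n)},\qquad H_n(t\mid y):=\int_{-\infty}^t h_n(s\mid y)\,ds .$$
Integrating out the last argument of $m_{n+1}$ gives $m_n$, so $H_n(\cdot\mid y)$ is a continuous distribution function. It does not involve the estimator.

**Corollary 1.** *Let $n\ge N$. Under $Q$, the conditional density of $Y_{n+1}$ given $\mathcal F_n$ is $h_n(\cdot\mid Y)$. Moreover,*
$$H_n(a'\mathbf x_{n+1}+bt\mid g_{a,b}y)=H_n(t\mid y).\tag{4}$$

*Proof.* The factor $\mathbb I_W$ cancels in the ratio of consecutive densities in Lemma 1. By (3), $b\,h_n(a'\mathbf x_{n+1}+bt\mid g_{a,b}y)=h_n(t\mid y)$, which integrates to (4). □

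## 3. Conditionally valid prediction intervals

Let $\epsilon\in(0,1)$. An *interval predictor* for $Y_{n+1}$ is an interval $\Gamma=[L,U]$ whose end-points $L\le U$ are real Borel functions of the first $n$ labels. Its *error* is the event $\mathrm{err}^\Gamma:=\{Y_{n+1}\notin\Gamma\}$. We call $\Gamma$ *$\mathcal K_n$-valid* if $\mathbb P(\mathrm{err}^\Gamma\mid\mathcal K_n)=\epsilon$ a.s. for all values of the parameter.

For $n\ge N$, let $\Gamma^*_n(y)$ be the interval between the quantiles $\min\{t:H_n(t\mid y)\ge\alpha\}$ at $\alpha=\epsilon/2$ and $\alpha=1-\epsilon/2$, and let $E_n$ be its error. By (4),
$$\Gamma_n^*(g_{a,b}y)=a'\mathbf x_{n+1}+b\,\Gamma_n^*(y).\tag{5}$$

**Proposition 1.** *For every $n\ge N$, the predictor $\Gamma_n^*$ is $\mathcal K_n$-valid.*

*Proof.* We have $E_n\in\mathcal K$ by (5), and $Q(E_n\mid\mathcal F_n)=\epsilon$ a.s. by Corollary 1. Hence, for $A\in\mathcal K_n$, Lemma 1 gives
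$$\mathbb P(E_n\cap A)=Q(E_n\cap A)=\epsilon\,Q(A)=\epsilon\,\mathbb P(A).\qquad\square$$

For Gaussian noise, $m_n$ is proportional to the residual sum of squares raised to the power $-(n-K)/2$, and $\Gamma_n^*$ is the usual Student interval on $n-K$ degrees of freedom.

### General pivotal predictors

The statement in [11] covers asymmetric intervals as well, and is phrased in terms of the normalized labels $Z=\nu(Y)$, where
$$Z_n:=\frac{Y_n-\tilde\beta(Y)'\mathbf x_n}{\tilde\sigma(Y)},\qquad n=1,2,\ldots.$$
By (1), $\nu(g_{a,b}y)=\nu(y)$, so $\nu^{-1}E\in\mathcal K$ for every event $E$. The distribution $G:=\mathbb P\nu^{-1}$ of $Z$, called the *Gosset measure*, is therefore free of the parameter. For an interval predictor $\Gamma$ for $Y_{N+1}$, define its *pivotal version* by
$$\Gamma'(y):=\tilde\beta(y)'\mathbf x_{N+1}+\tilde\sigma(y)\,\Gamma(\nu(y)).$$

**Proposition 2** ([11], Proposition 1). *Whenever $G(\mathrm{err}^\Gamma\mid\mathcal F_N)=\epsilon$ a.s., the predictor $\Gamma'$ is $\mathcal K_N$-valid.*

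*Proof.* By definition, $\mathrm{err}^{\Gamma'}=\nu^{-1}(\mathrm{err}^\Gamma)$. Let $A\in\mathcal K_N$. Since $y=g_{\tilde\beta(y),\tilde\sigma(y)}\nu(y)$, we have $A=\nu^{-1}A$, and so
$$\mathbb P(\mathrm{err}^{\Gamma'}\cap A)=G(\mathrm{err}^\Gamma\cap A)=\epsilon\,G(A)=\epsilon\,\mathbb P(A).\qquad\square$$

This is the previous computation with $G$ in the role of $Q$, and it uses only the definitions. The identity $A=\nu^{-1}A$ also appears in [11], as a step towards describing the invariant σ-algebra. That description is not needed.

### Independence of the estimator

Proposition 2 assumes that a suitable $\Gamma$ is given. The choice made in [11] is a *symmetric* $\Gamma=[L,U]$, meaning that
$$G(Y_{N+1}<L\mid\mathcal F_N)=G(Y_{N+1}>U\mid\mathcal F_N)=\epsilon/2\quad\text{a.s.}$$
Its pivotal version is the *symmetric pivotal interval predictor* (SPIP). To ensure that it exists, [11] assumes that the conditional distribution of $Y_{N+1}$ under $G$ is continuous. We now see that this always holds, and that the SPIP is the predictor of Proposition 1.

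**Proposition 3.** *For every equivariant estimator, the conditional density of $Y_{N+1}$ given $\mathcal F_N$ under $G$ is $h_N(\cdot\mid Y)$. The predictor $\Gamma_N^*$ is symmetric and equals its own pivotal version.*

*Proof.* By Lemma 1, $Z$ has distribution $G$ under $Q$. By Corollary 1,
$$Q(Z_{N+1}\le t\mid\mathcal F_N)=H_N\bigl(\tilde\beta(Y)'\mathbf x_{N+1}+\tilde\sigma(Y)\,t\bigm| Y\bigr)=H_N(t\mid Z)\quad\text{a.s.}$$
The last expression is a function of the $\mathcal F_N$-measurable variables $Z_1,\ldots,Z_N$, so it also equals $Q(Z_{N+1}\le t\mid Z_1,\ldots,Z_N)$. This proves the first statement, and with it the symmetry of $\Gamma_N^*$. Finally, (5) applied at $\nu(y)$ with $(a,b)=(\tilde\beta(y),\tilde\sigma(y))$ says that $(\Gamma_N^*)'=\Gamma_N^*$. □

If $\Gamma$ is any other symmetric predictor, Proposition 3 and (4) show that $H_N(\cdot\mid Y)$ a.s. takes the values $\epsilon/2$ and $1-\epsilon/2$ at the end-points of $\Gamma'$. Thus every estimator leads to the same SPIP, namely $\Gamma_N^*$, up to the choice of a quantile where $H_N$ is flat.

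## 4. Consequences for on-line prediction

Now let the labels arrive one at a time, and predict $Y_{n+1}$ by $\Gamma_n^*$ for each $n\ge N$. By Proposition 3, applied with $n$ in place of $N$, this is the SPIP for the first $n$ examples. The following property is obtained in [11], Section 5; for Gaussian noise see [14].

**Corollary 2.** *Under every $P_{\beta,\sigma}$, the errors $E_N,E_{N+1},\ldots$ are independent, and each has probability $\epsilon$.*

*Proof.* This holds under $Q$, since $E_n\in\mathcal F_{n+1}$ and $Q(E_n\mid\mathcal F_n)=\epsilon$ a.s. All finite intersections of the $E_n$ are invariant, so by Lemma 1 it holds under $P_{\beta,\sigma}$. □

In particular, the frequency of errors converges to $\epsilon$ almost surely.

## A. The density used for sampling

The MCMC algorithm of [11] rests on Lemma 3 of that paper, which is proved there for least squares. We have not used it, but it follows from (2) for every equivariant estimator.

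**Lemma 2.** *Under $P_{0,1}$, the conditional density of $(\tilde\beta,\tilde\sigma)$ at $(a,b)$ given $Z_1=z_1,\ldots,Z_N=z_N$ is proportional to*
$$b^{N-K-1}\prod_{i=1}^Np(a'\mathbf x_i+bz_i).\tag{6}$$

*Proof.* Give $(\beta,\sigma,Y)$ the joint distribution $\mathbb I_W(y)\,P_{\beta,\sigma}(dy)\,d\lambda$, and put $\xi:=g_{\beta,\sigma}^{-1}Y$. Equation (2) says that $\xi$ has distribution $P_{0,1}$. It is therefore enough to find the conditional density of
$$(a,b):=\bigl(\tilde\beta(\xi),\tilde\sigma(\xi)\bigr)=\left(\frac{\tilde\beta(Y)-\beta}{\sigma},\ \frac{\tilde\sigma(Y)}{\sigma}\right)$$
given the first $N$ terms $z_1,\ldots,z_N$ of $\nu(\xi)=\nu(Y)$.

By Bayes's formula, the distribution of $(\beta,\sigma)$ given $Y_1,\ldots,Y_N$ is proportional to $\sigma^{-N}p(\xi_1)\cdots p(\xi_N)\,d\beta\,d\sigma/\sigma$. Here $\xi_i=a'\mathbf x_i+bz_i$. Replace $\beta$ by $a$ for fixed $\sigma$, so that $d\beta=\sigma^K da$. Then replace $\sigma$ by $b=\tilde\sigma(Y)/\sigma$, so that $d\sigma/\sigma$ becomes $db/b$. The resulting density is proportional to (6). Once normalized, it depends on $Y_1,\ldots,Y_N$ only through $z_1,\ldots,z_N$, so it is also the conditional density given the latter. □

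*Remark 1.* The density (6) is with respect to $da\,db$. A Metropolis sampler whose proposals are symmetric in $(a,\log b)$, as in Algorithm 1 of [11], should use the exponent $N-K$ rather than $N-K-1$ in its acceptance ratio. This does not affect the validity of the SPIP itself.
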